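# A short proof of bootstrap validity for the two-sample covariance difference of large-scale functional data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xue, Xue and Zhang showed that a Gaussian multiplier bootstrap gives an asymptotically valid confidence region for the difference of two covariance structures, each projected onto $s_n$ basis functions for each of $p_n$ curves. Their theorem assumes comparable sample sizes, uniformly sub-Gaussian standardized scores with non-degenerate products, and $\log^9(np_ns_n)=o(n)$. We give a short proof under these conditions that invokes no central limit, Gaussian comparison or anti-concentration theorem. The statistic is compared directly with its bootstrap version through the test function $\exp(-\sum_j e^{\beta(x_j-t)})$. Replacing one observation changes this function through a single scalar, so a one-variable Taylor expansion and Jensen's inequality control the error. Under the same conditions, the proof gives the rate $\{\log^9(np_ns_n)/n\}^{1/8}$ and almost sure convergence.

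**Key words and phrases:** Confidence region; Covariance function; Functional data; Lindeberg method; Multiplier bootstrap.

## 1. Introduction

In many functional data sets, such as multi-electrode brain recordings, each subject contributes a large number of curves. Two groups may then differ in how the curves vary together, even when their means agree. Xue, Xue and Zhang (to appear; XXZ hereafter) study this question by expanding each curve in a fixed basis and taking the largest studentized difference between sample covariances of the scores. Their main result, Theorem 1, states that a multiplier bootstrap approximates the law of this maximum, with no restriction on the correlation structure.

The closest statistical precursor is Chang et al. (2017). They use the same statistic and bootstrap for vector data of dimension $p$, and establish the asymptotic level of the test for sub-Gaussian coordinates when $\log p=o(n^{1/7})$. Results of this type usually rest on the theory of Chernozhukov, Chetverikov and Kato (2013, 2015; CCK hereafter). There, the data sum is first approximated by a Gaussian vector, using Slepian–Stein interpolation, truncation of the summands and a stability property of the smooth maximum. A second theorem compares that vector with the bootstrap Gaussian vector, and both steps use anti-concentration. Recent work reaches rates near $n^{-1/2}$ for arbitrary correlations under suitable tail conditions, by considerably longer arguments (Chernozhukov et al., 2026; He and Cheng, 2026; Lopes and Masini, 2026).

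A simple alternative is known, but it does not cover the theorem of XXZ. Lemma 2.3 of CCK (2013), which follows from the Lindeberg argument of Chatterjee (2005), involves the third moment of the *largest* coordinate of a summand. For products of $q$ independent Gaussian scores, that moment has order $\log^3 q$. The resulting bound needs $\log^{13}q=o(n)$, whereas XXZ allow the ninth power.

In this article, we prove the full theorem by a Lindeberg argument that involves only moments of individual coordinates. It simplifies the usual route in three respects. First, the replacement step is a Taylor expansion in one real variable, so it needs no derivative tensors, stability estimates or truncation. Second, the same step absorbs the error in the estimated covariance, so no intermediate Gaussian vector or separate comparison theorem is needed. Third, studentization gives the bootstrap coordinates variance exactly one. Anti-concentration is therefore needed only in the equal-variance case, which takes a few lines. The only outside result used beyond elementary probability is Bernstein's inequality for bounded scalar variables. Nothing is taken from the supplement of XXZ.

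Most of the ingredients have earlier sources.

- The replacement scheme is that of Lindeberg (1922). Deng and Zhang (2020) used it to compare a sum directly with its bootstrap version.
- Our test function is a product of Gumbel distribution functions. Its expectation is the Laplace transform of a partition function, as in Derrida and Spohn (1988). The logistic smoother of Chernozhukov et al. (2026) is a mixture of such functions; see He and Cheng (2026, Section 3.2).
- Expansions under Gibbs weights are familiar from spin glass universality (Chatterjee, 2005; Carmona and Hu, 2006).
- Lemma 2 and the idea of its proof come from CCK (2015).

Our contribution is to use the scalar inequality (S2.2) in place of the multivariate smoothing estimates, and to derive the whole theorem from it.

Section 2 describes the procedure and states the theorem, and Section 3 discusses its scope. The complete proof is in the Supplementary Material that follows.

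## 2. Inference on the covariance difference

Consider two independent samples of sizes $n_1$ and $n_2$, with $n=n_1+n_2$. Each consists of i.i.d. vectors of $p_n$ random curves, and their covariance functions are $K^X$ and $K^Y$. Expand every curve in a fixed orthonormal basis $\{b_k\}$ and keep the first $s_n$ scores. We merge the curve index and the basis index into one index $a\le q=p_ns_n$. Subject $i$ of sample $g\in\{1,2\}$ is then represented by a vector $\theta_{g,i}=(\theta_{g,ia})_{a\le q}$, with mean $\eta_g$ and sample mean $\hat\eta_g$.

For a pair $u=(a,b)\in\{1,\dots,q\}^2$, let

$$
\sigma_{g,u}=\operatorname{cov}(\theta_{g,ia},\theta_{g,ib}),\qquad
s_{g,u}=\operatorname{var}\{(\theta_{g,ia}-\eta_{g,a})(\theta_{g,ib}-\eta_{g,b})\}.
$$

With $Q_{g,iu}=(\theta_{g,ia}-\hat\eta_{g,a})(\theta_{g,ib}-\hat\eta_{g,b})$, define the estimators

$$
\hat\sigma_{g,u}=\frac1{n_g}\sum_{i=1}^{n_g}Q_{g,iu},\qquad
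\hat s_{g,u}=\frac1{n_g}\sum_{i=1}^{n_g}(Q_{g,iu}-\hat\sigma_{g,u})^2,\qquad
\hat v_u=\frac{\hat s_{1,u}}{n_1}+\frac{\hat s_{2,u}}{n_2}.
$$

The statistic, written $\hat G(F_{\{b_k:k\le s_n\}}(K^X-K^Y))$ in XXZ, is

$$
\hat G=\max_u \hat v_u^{-1/2}\,\big|(\hat\sigma_{1,u}-\hat\sigma_{2,u})-(\sigma_{1,u}-\sigma_{2,u})\big|. \tag{2.1}
$$

Let $e_{g,i}$ be i.i.d. standard normal multipliers, independent of the data. The bootstrap statistic is

$$
\hat G_e=\max_u \hat v_u^{-1/2}\,\Big|\sum_{g=1}^2\frac{(-1)^{g-1}}{n_g}\sum_{i=1}^{n_g}e_{g,i}(Q_{g,iu}-\hat\sigma_{g,u})\Big|. \tag{2.2}
$$

Ratios with a zero denominator may be set to zero. Write $P_e$ and $E_e$ for probability and expectation given the data, and put

$$
c_B(\alpha)=\inf\{t:P_e(\hat G_e\le t)\ge1-\alpha\}.
$$

The confidence region consists of all candidate differences that make (2.1) at most $c_B(\alpha)$ when substituted for $\sigma_1-\sigma_2$. Its coverage probability is thus $P\{\hat G\le c_B(\alpha)\}$.

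Finally, with $\sigma_{g,aa}>0$, define the standardized scores and the rate by

$$
\xi_{g,ia}=\frac{\theta_{g,ia}-\eta_{g,a}}{\sigma_{g,aa}^{1/2}},\qquad L=\log(nq),\qquad \varepsilon_n=(L^9/n)^{1/8}.
$$

**Theorem 1.** *Assume that, for positive constants $c_1,c_2,K_1,K_2,c$ not depending on $n$:*

*(A1). $c_1<n_1/n<c_2<1$.*

*(A2). $L^9/n\to0$.*

*(A3). $E\exp(K_1\xi_{g,ia}^2)\le K_2$ for all $g$ and $a$.*

*(A4). $\operatorname{var}(\xi_{g,ia}\xi_{g,ib})\ge c$ for all $g$, $a$ and $b$.*

*Then there is a constant $C$, depending only on these five constants, such that the following holds for all sufficiently large $n$. With probability at least $1-Cn^{-3}$,*

$$
\sup_{t\ge0}\big|P(\hat G\le t)-P_e(\hat G_e\le t)\big|\le C\varepsilon_n. \tag{2.3}
$$

*Moreover,*

$$
\sup_{\alpha\in(0,1)}\big|P\{\hat G\le c_B(\alpha)\}-(1-\alpha)\big|\le C\varepsilon_n. \tag{2.4}
$$

*In particular, the left side of (2.4) tends to zero. The left side of (2.3) tends to zero in probability, and almost surely whenever the samples for all $n$ are defined on one probability space.*

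Conditions (A1)–(A3) are those of XXZ. Their condition (A4) bounds $\operatorname{var}(\xi_{g,ia}^{\tau_1}\xi_{g,ib}^{\tau_2})$ from below for all $\tau_1,\tau_2\in\{1,2\}$, and we need only the case $\tau_1=\tau_2=1$. They state the convergence of the random distance in (2.3) as a plain limit, and Theorem 1 covers both the in-probability and the almost sure reading. It therefore contains their theorem. As in XXZ, $p_n$ and $s_n$ may be fixed or diverge, and neither eigenvalue decay nor summability of the score variances is assumed.

## 3. Discussion

The proof explains the exponent in (A2). With smoothing parameter $\beta$, replacing all observations costs $\beta^3/\sqrt n$, and removing the smoothing costs $L^{3/2}/\beta$. Both can be made small exactly when $L^9/n\to0$. We do not claim that this condition or the rate is optimal, and the longer arguments cited in Section 1 allow faster growth of the dimension. As in XXZ, the scores are treated as observed, and the theorem concerns the projected covariance difference. Their results on power are not treated here.

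## Supplementary Material

### S1. Notations

Throughout, $n$ is sufficiently large and $\delta=(L/n)^{1/2}$. Except in Lemma 1, $C$ denotes a constant that depends only on those in (A1), (A3) and (A4), and it may change from line to line. A bar denotes the average over $i\le n_g$. The standard normal density and distribution function are $\phi$ and $\Phi$.

For $u=(a,b)$, define the centered products

$$
\zeta_{g,iu}=\xi_{g,ia}\xi_{g,ib}-E(\xi_{g,ia}\xi_{g,ib}),\qquad
\hat\zeta_{g,iu}=\frac{Q_{g,iu}-\hat\sigma_{g,u}}{(\sigma_{g,aa}\sigma_{g,bb})^{1/2}},
$$

and their covariances

$$
\Gamma_{g,uu'}=E(\zeta_{g,iu}\zeta_{g,iu'}),\qquad
\hat\Gamma_{g,uu'}=\frac1{n_g}\sum_{i=1}^{n_g}\hat\zeta_{g,iu}\hat\zeta_{g,iu'}.
$$

By (A3), $|\Gamma_{g,uu'}|\le C$. For $\beta>0$, $t\in\mathbb R$ and $x\in\mathbb R^d$, the test function is

$$
f_t(x)=\exp\Big\{-\sum_{j=1}^d e^{\beta(x_j-t)}\Big\}.
$$

### S2. Auxiliary lemmas and their proofs

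**Lemma 1.** *Let $U_1,\dots,U_n,V_1,\dots,V_n$ be independent centered random vectors in $\mathbb R^d$. Suppose that, for some $\kappa,K>0$ and all $i,j,k$,*

$$
Ee^{\kappa\sqrt n|U_{ij}|}\le K,\qquad Ee^{\kappa\sqrt n|V_{ij}|}\le K,\qquad |E(U_{ij}U_{ik})-E(V_{ij}V_{ik})|\le\Delta/n.
$$

*If $0<\beta\le\kappa\sqrt n/12$, then for all $t$,*

$$
\Big|Ef_t\Big(\sum_iU_i\Big)-Ef_t\Big(\sum_iV_i\Big)\Big|\le C\Big(\beta^2\Delta+\frac{\beta^3}{\sqrt n}\Big),
$$

*where $C$ depends only on $\kappa$ and $K$.*

*Proof.* Replace $U_i$ by $V_i$, one index at a time, and condition on the sum $x$ of the other $n-1$ vectors. It suffices to show that, for every fixed $x$ and $i$,

$$
|Ef_t(x+U_i)-Ef_t(x+V_i)|\le C(\beta^2\Delta/n+\beta^3n^{-3/2}). \tag{S2.1}
$$

Put $A=\sum_je^{\beta(x_j-t)}$ and $\pi_j=e^{\beta(x_j-t)}/A$, so that $\sum_j\pi_j=1$. Then

$$
f_t(x+z)=e^{-A\{1+w(z)\}},\qquad\text{where}\quad w(z)=\sum_j\pi_j(e^{\beta z_j}-1)>-1.
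$$

For any $A>0$ and $w\ge-1$, Taylor's formula and the inequality $1+sw\ge1-s$ give

$$
\begin{aligned}
\Big|e^{-A(1+w)}-e^{-A}\Big(1-Aw+\frac{A^2w^2}2\Big)\Big|
&=\frac{|w|^3}2\int_0^1A^3(1-s)^2e^{-A(1+sw)}\,ds\\
&\le\frac{|w|^3}2\int_0^\infty y^2e^{-y}\,dy=|w|^3.
\end{aligned}\tag{S2.2}
$$

Since $Ae^{-A}\le1$ and $A^2e^{-A}/2\le1$, the left side of (S2.1) is at most

$$
|Ew(U_i)-Ew(V_i)|+|Ew(U_i)^2-Ew(V_i)^2|+E|w(U_i)|^3+E|w(V_i)|^3. \tag{S2.3}
$$

Let $T$ be $U_i$ or $V_i$, and fix $j,k$. Write $y=\beta T$ and $R=\sqrt n(|T_j|+|T_k|)$. Then $|y_j|$ and $|y_k|$ are at most $\beta R/\sqrt n\le\kappa R/12$. By the exponential series, each of

$$
|e^{y_j}-1-y_j-y_j^2/2|,\qquad |(e^{y_j}-1)(e^{y_k}-1)-y_jy_k|,\qquad |e^{y_j}-1|^3
$$

is at most $2(\beta R/\sqrt n)^3e^{\kappa R/4}$. This bound has expectation $O(\beta^3n^{-3/2})$, because $Ee^{\kappa R/2}\le K$ by convexity. Now average with the weights $\pi_j$, using $ET=0$ in the first line below and Jensen's inequality in the third:

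$$
\begin{aligned}
Ew(T)&=\tfrac12\beta^2\sum_j\pi_jET_j^2+O(\beta^3n^{-3/2}),\\
Ew(T)^2&=\beta^2\sum_{j,k}\pi_j\pi_kE(T_jT_k)+O(\beta^3n^{-3/2}),\\
E|w(T)|^3&\le\sum_j\pi_jE|e^{y_j}-1|^3=O(\beta^3n^{-3/2}).
\end{aligned}
$$

The implied constants depend only on $\kappa$ and $K$. Substituting into (S2.3) proves (S2.1). ∎

**Lemma 2** (cf. CCK, 2015, Theorem 3 and Comment 6)**.** *If $Z\in\mathbb R^d$ is centered Gaussian with unit variances, then $\max_jZ_j$ has a density bounded by $1+\sqrt{2\log d}$.*

*Proof.* Fix $j$ and write $Z_k=\rho_{jk}Z_j+Z_k'$, where $\rho_{jk}=E(Z_jZ_k)\le1$ and $Z'$ is independent of $Z_j$. Given $Z_j=x$, the probability that $j$ is the first maximizing index equals

$$
m_j(x)=P\{Z_k'<(1-\rho_{jk})x\text{ for }k<j,\ \ Z_k'\le(1-\rho_{jk})x\text{ for }k>j\},
$$

which is nondecreasing in $x$. Hence the maximum has density $\phi m$, where $m=\sum_jm_j$ is nondecreasing and at most $d$. It follows that

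$$
1\ge\int_x^\infty\phi m\ge m(x)\{1-\Phi(x)\}.
$$

For $x<0$, this gives $\phi(x)m(x)\le2\phi(0)<1$. For $x\ge0$, it gives $\phi(x)m(x)\le1+x$, by the Mills ratio bound $1-\Phi(x)\ge\phi(x)/(1+x)$. For $x>\sqrt{2\log d}$, use instead $\phi(x)m(x)\le d\phi(x)<1$. ∎

**Lemma 3.** *Under (A1)–(A3), there is an event $\Omega$ with $P(\Omega^c)\le Cn^{-3}$ on which, for all $g,a,u,u'$,*

$$
|\bar\xi_{g,a}|+|\bar\zeta_{g,u}|+|\hat\Gamma_{g,uu'}-\Gamma_{g,uu'}|\le C\delta.
$$

*Proof.* Set $\xi_{g,i0}=1$. This also satisfies (A3), since $K_2\ge e^{K_1}$ by Jensen's inequality. Consider a monomial $W_i=\xi_{g,ia}\xi_{g,ib}\xi_{g,ia'}\xi_{g,ib'}$ with indices in $\{0,\dots,q\}$. As $|W_i|^{1/2}$ is at most the average of the four squares, convexity gives $E\exp(K_1|W_i|^{1/2})\le K_2$. Thus, with $M=(4L/K_1)^2$,

$$
EW_i^2\le C,\qquad P(|W_i|>M)\le K_2e^{-4L},\qquad E\big(|W_i|1_{\{|W_i|>M\}}\big)\le Ce^{-2L}\le C\delta.
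$$

We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart, 2013, Section 2.8). Take $N$ i.i.d. variables, bounded in absolute value by $M$, with second moment at most $v$. Their average differs from its mean by more than $\sqrt{2vx/N}+2Mx/N$ with probability at most $2e^{-x}$.

Apply this to $W_i1_{\{|W_i|\le M\}}$ with $x=4L$. Outside an event of probability $(2+n_gK_2)e^{-4L}$,

$$
|\bar W-EW_1|\le C(\delta+L^3/n)\le C\delta,
$$

where the last step uses $L^5\le n$. Let $\Omega$ be the event that this holds for all monomials in both samples. Each sample has at most $(q+1)^4$ monomials and $e^{-4L}=(nq)^{-4}$, so $P(\Omega^c)\le Cn^{-3}$.

The bounds on $\bar\xi_{g,a}$ and $\bar\zeta_{g,u}$ are special cases. Next, $\hat\Gamma_{g,uu'}$ is the sample covariance of $(\xi_{g,ia}-\bar\xi_{g,a})(\xi_{g,ib}-\bar\xi_{g,b})$ and the corresponding product for $u'$. Expanding shows that it is a fixed polynomial in a fixed number of averages $\bar W$. The same polynomial, evaluated at their expectations, equals $\Gamma_{g,uu'}$. These expectations are bounded by $C$, and a polynomial is Lipschitz on bounded sets. This proves the last bound. ∎

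### S3. Proof of Theorem 1

**Step 1: Both statistics are essentially maxima of sums.** For $u=(a,b)$, set

$$
v_u=\frac{s_{1,u}}{n_1}+\frac{s_{2,u}}{n_2},\qquad
\lambda_{g,u}=(-1)^{g-1}\frac{(\sigma_{g,aa}\sigma_{g,bb})^{1/2}}{n_gv_u^{1/2}},\qquad
r_u=\Big(\frac{\hat v_u}{v_u}\Big)^{1/2}.
$$

These definitions give

$$
\sum_gn_g\lambda_{g,u}^2\Gamma_{g,uu}=1,\qquad \sum_gn_g\lambda_{g,u}^2\hat\Gamma_{g,uu}=r_u^2. \tag{S3.1}
$$

By (A4), $\Gamma_{g,uu}\ge c$, so the first identity and (A1) yield $|\lambda_{g,u}|\le C/\sqrt n$. Subtracting the two identities and using Lemma 3 shows that $|r_u-1|\le C\delta$ on $\Omega$.

On $\Omega$, (2.1) and (2.2) can be written as

$$
\hat G=\max_u\frac1{r_u}\Big|S_u-\sum_gn_g\lambda_{g,u}\bar\xi_{g,a}\bar\xi_{g,b}\Big|,\qquad \hat G_e=\|Z\|_\infty,
$$

where

$$
S_u=\sum_{g,i}\lambda_{g,u}\zeta_{g,iu},\qquad Z_u=\frac1{r_u}\sum_{g,i}e_{g,i}\lambda_{g,u}\hat\zeta_{g,iu}.
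$$

By Lemma 3, $|S_u|\le C\sqrt n\,\delta$, and the term subtracted from $S_u$ is at most $C\sqrt n\,\delta^2$ in absolute value. Therefore

$$
\big|\hat G-\|S\|_\infty\big|\le C\sqrt n\,\delta^2=CL/\sqrt n\qquad\text{on }\Omega. \tag{S3.2}
$$

**Step 2: Comparison of the two laws.** Fix a realization of the data in $\Omega$. We compare the resulting law of $Z$ with the unconditional law of $S$.

The latter is the law of a sum of $n$ independent centered vectors $U_{g,i}$, distributed as $(\lambda_{g,u}\zeta_{g,iu})_u$. Since $|\zeta_{g,iu}|\le1+(\xi_{g,ia}^2+\xi_{g,ib}^2)/2$, condition (A3) shows that they satisfy the moment condition of Lemma 1.

The vector $Z$ is centered Gaussian, with unit variances by (S3.1). It has the law of a sum of $n$ independent centered Gaussian vectors $V_{g,i}$ with

$$
E(V_{g,iu}V_{g,iu'})=\lambda_{g,u}\lambda_{g,u'}\frac{\hat\Gamma_{g,uu'}}{r_ur_{u'}}.
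$$

Their variances are at most $1/n_g$, so they also satisfy the moment condition. In both cases, $\kappa$ and $K$ depend only on the constants of the theorem. By Step 1 and Lemma 3, the last display differs from $E(U_{g,iu}U_{g,iu'})=\lambda_{g,u}\lambda_{g,u'}\Gamma_{g,uu'}$ by at most $C\delta/n$.

Append to every vector its negative, keeping the same names. The dimension becomes $d=2q^2\le e^{2L}$, and the maximum norm becomes the largest coordinate. Choose

$$
\beta=L^{3/2}/\varepsilon_n,\qquad h=3L/\beta=3\varepsilon_n/\sqrt L.
$$

Then

$$
\frac\beta{\sqrt n}=\frac{\varepsilon_n^3}{L^3}\to0,\qquad \beta^2\delta=\frac{\varepsilon_n^2}L,\qquad \frac{\beta^3}{\sqrt n}=\varepsilon_n,\qquad \frac L{\sqrt n}=o(h).
$$

Lemma 1 with $\Delta=C\delta$ now gives

$$
\sup_t|Ef_t(S)-E_ef_t(Z)|\le C\varepsilon_n. \tag{S3.3}
$$

If $\max_jx_j\le t-h$, then $f_t(x)\ge1-de^{-3L}\ge1-1/n$. If $\max_jx_j>t+h$, then $f_t(x)\le\exp(-e^{3L})\le1/n$. Thus

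$$
1\{\max_jx_j\le t-h\}-1/n\ \le\ f_t(x)\ \le\ 1\{\max_jx_j\le t+h\}+1/n. \tag{S3.4}
$$

Write $H(t)=P(\hat G\le t)$ and $\hat H(t)=P_e(\hat G_e\le t)$. The bound in (S3.2) is at most $h$, and $1/n+P(\Omega^c)\le C\varepsilon_n$. Hence (S3.2)–(S3.4) imply

$$
\begin{aligned}
H(t)&\le Ef_{t+2h}(S)+C\varepsilon_n\le E_ef_{t+2h}(Z)+C\varepsilon_n\le\hat H(t+3h)+C\varepsilon_n,\\
H(t)&\ge Ef_{t-2h}(S)-C\varepsilon_n\ge E_ef_{t-2h}(Z)-C\varepsilon_n\ge\hat H(t-3h)-C\varepsilon_n.
\end{aligned}
$$

By Lemma 2, $\hat H$ is Lipschitz with constant $3\sqrt L$, so $|\hat H(t\pm3h)-\hat H(t)|\le27\varepsilon_n$. We conclude that $\sup_t|H(t)-\hat H(t)|\le\gamma$ throughout $\Omega$, for a nonrandom $\gamma=C\varepsilon_n$. This is (2.3). Since $\sum_nn^{-3}<\infty$, almost sure convergence follows from the Borel–Cantelli lemma.

**Step 3: Coverage.** On $\Omega$, the function $\hat H$ is continuous, so $\hat H(c_B(\alpha))=1-\alpha$. Consequently $|H(c_B(\alpha))-(1-\alpha)|\le\gamma$ on $\Omega$.

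Any real random variable $T$ with distribution function $H$ satisfies, for $x\ge0$,

$$
P\{H(T)\le x\}\le x,\qquad P\{1-H(T-)\le x\}\le x,
$$

where $H(T-)$ is the left limit. Taking $T=\hat G$ and using the monotonicity of $H$, we obtain

$$
\begin{aligned}
P\{\hat G\le c_B(\alpha)\}&\le P\{H(\hat G)\le1-\alpha+\gamma\}+P(\Omega^c)\le1-\alpha+\gamma+P(\Omega^c),\\
P\{\hat G>c_B(\alpha)\}&\le P\{1-H(\hat G-)\le\alpha+\gamma\}+P(\Omega^c)\le\alpha+\gamma+P(\Omega^c).
\end{aligned}
$$

Neither $\gamma$ nor $\Omega$ depends on $\alpha$, so (2.4) follows. ∎

## References

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

Carmona, P. and Y. Hu (2006). Universality in Sherrington–Kirkpatrick's spin glass model. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 42*, 215–222.

Chang, J., W. Zhou, W.-X. Zhou, and L. Wang (2017). Comparing large covariance matrices under weak conditions on the dependence structure and its application to gene clustering. *Biometrics 73*, 31–41.

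Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chernozhukov, V., D. Chetverikov, and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *The Annals of Statistics 41*, 2786–2819.

Chernozhukov, V., D. Chetverikov, and K. Kato (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields 162*, 47–70.

Chernozhukov, V., D. Chetverikov, K. Kato, and Y. Koike (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Deng, H. and C.-H. Zhang (2020). Beyond Gaussian approximation: Bootstrap for maxima of sums of independent random vectors. *The Annals of Statistics 48*, 3643–3671.

Derrida, B. and H. Spohn (1988). Polymers on disordered trees, spin glasses, and traveling waves. *Journal of Statistical Physics 51*, 817–840.

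He, H. and G. Cheng (2026). The optimal rate in the high-dimensional central limit theorem for rectangles. arXiv:2612.19649.

Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift 15*, 211–225.

Lopes, M. E. and R. Masini (2026). High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Xue, K., L. Xue, and R. Zhang (to appear). Inference on two-sample covariance difference for large-scale functional data. *Statistica Sinica*. doi:10.5705/ss.202025.0295.
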